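\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[numbers]{natbib}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DRCR}{\mathrm{DRCR}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Determining the prediction accuracy required in metrical task systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about algorithms with predictions is how accurate a predictor must be for an online algorithm to reach a given performance.
Yoshinaga and Kawase answered it for ski rental, in terms of the distributionally-robust competitive ratio (DRCR), and asked about other online problems.
We answer it, up to constant factors, for metrical task systems in which the accuracy guarantee applies to every round.
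Suppose that each round comes with a set of at most $s$ states, which contains the state of an optimal solution with probability at least $\alpha$ given the past and is otherwise adversarial.
We give a randomized algorithm with ratio $O(s^2/\alpha^2)$ on every metric space.
The bound does not depend on the number of states, the diameter or the number of rounds, it has no additive term, and it is optimal.
To our knowledge, bounds for task systems that depend only on an arbitrarily small accuracy were previously available only for uniform metrics.
For hierarchical predictions with sizes $s_i$ and accuracies $\alpha_i$, the optimal DRCR is $\Theta(\min_i s_i^2/\alpha_i^2)$.
For a single predicted state it is $1+\Theta(\sqrt{1-\alpha}/\alpha^2)$ over the whole range $0<\alpha\le1$.
Consequently, every task system with competitive ratio $R$ has critical accuracy $O(1/\sqrt R)$, and this bound is best possible.
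\end{abstract}

\section{Introduction}
The competitive ratio compares an online algorithm with the offline optimum on the least favorable input.
For many problems it grows with the size of the system, even though realistic inputs are partly predictable.
The framework of \emph{algorithms with predictions}~\citep{PSK18,LV21} therefore supplies the algorithm with a forecast.
An algorithm $A$ is then usually described by its \emph{consistency} $c(A)$, the ratio when the forecast is correct, and its \emph{robustness} $r(A)$, the ratio when the forecast is arbitrary.
Neither number tells the designer of a predictor how often the forecast has to be correct.

To bring this information into the analysis, \citet{Sun24} assumed that the forecast is correct with probability at least $1-\delta$.
Their \emph{distributionally-robust competitive ratio} (DRCR) is the largest value of $\E[\ALG/\OPT]$ over the distributions with this property, and they proved that
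\begin{equation}\label{eq:oneshot}
\DRCR(A)=(1-\delta)\,c(A)+\delta\,r(A).
\end{equation}
\citet{YK26} extended this identity to hierarchical (nested) predictions and deduced that the optimal DRCR is concave in the accuracies.
For ski rental, they characterized the accuracies needed for a target ratio.
They also computed the \emph{critical accuracy}, beyond which a prediction improves on the prediction-free ratio, and they asked what can be said for other online problems.

We study this question for \emph{metrical task systems}~\citep{BLS92}.
Here an algorithm moves among the states of a metric space and pays both for moving and for serving tasks.
The model contains ski rental, paging and the $k$-server problem.
For large systems, \eqref{eq:oneshot} gives a discouraging answer.
If $R$ is the prediction-free ratio, then $r(A)\ge R$, so the DRCR is at least $\delta R$.
Since $R=\Omega(\log N)$ on every space with $N$ states~\citep{BCR23}, no fixed accuracy below one yields a bounded ratio.

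The reason is that a single guarantee for the whole input allows the predictor to fail in all rounds together.
We therefore attach the guarantee to each round: whatever has happened so far, the next prediction is correct with probability at least $\alpha$.
This is in the spirit of the diffuse adversary~\citep{KP00} and of $\varepsilon$-accurate predictions~\citep{GPSS22}.
The predictor may still be wrong most of the time.
Its mistakes may be coordinated and arbitrarily far from the truth, and the algorithm is never told which predictions were correct.
Our aim is to determine what such a predictor is worth.

\subsection{Our results}
In Section~\ref{sec:upper}, we prove our main result (Theorem~\ref{thm:main}).
If every round comes with at most $s$ predicted states, and these include the state of a reference solution $o$ with conditional probability at least $\alpha$, then on every metric space an online algorithm achieves
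\[
\E[\ALG]\le O(s^2/\alpha^2)\cdot\E[\cost(o)].
\]
The tasks and the reference solution may be random and correlated with the predictions.
The theorem also covers predictions that are only approximately correct.

The natural approach is to pool the predictions of many rounds into a shortlist of $k=O(s/\alpha)$ states and to compete with the best path through the shortlists.
The obstacle is that a shortlist misses the reference solution with positive probability.
One miss can cost arbitrarily more than the optimum, and misses recur over a long input.
We overcome this by letting $k$ candidates move toward the shortlist at a speed set by the cost that the algorithm has \emph{already paid}, while unused candidates retrace their steps.
In an amortized sense, a miss then costs at most $2^{O(k)}$ times an amount that was fixed before the shortlist was drawn.
We can afford shortlists that miss with a still smaller probability, so the misses are absorbed into the algorithm's own cost.

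In Section~\ref{sec:app}, we add matching lower bounds and derive the required accuracies.
For hierarchical predictions with sizes $s_i$ and accuracies $\alpha_i$, and for a single predicted state with accuracy $\alpha$, the optimal DRCR over all task systems is respectively
\[
\Theta\Bigl(\min_i\frac{s_i^2}{\alpha_i^2}\Bigr)
\qquad\text{and}\qquad
1+\Theta\Bigl(\frac{\sqrt{1-\alpha}}{\alpha^2}\Bigr)
\]
(Theorems~\ref{thm:hier} and~\ref{thm:single}).
We then show that every task system has critical accuracy $O(1/\sqrt R)$, which is tight (Theorem~\ref{thm:critical}).
Finally, we remove the need to know $\alpha$ at the price of a factor $O(\log^2(2/\alpha))$, while retaining a worst-case guarantee (Theorem~\ref{thm:unknown}).
All hidden constants are absolute, and we have not tried to optimize them.

\subsection{Related work}
Without predictions, the randomized competitive ratio of task systems on $N$ states is $O(\log^2N)$~\citep{BCLL19}, and this is tight on some spaces~\citep{BCR23}.
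\citet{ACEPS23a} introduced predictions of the optimal state and bounded the cost in terms of the total distance between predicted and optimal states.
In our model that distance is unbounded for every $\alpha<1$.
\citet{SE24} reduced the number of predictions needed in their model.
\citet{CSW23} showed that, in general, consistency $1+\varepsilon$ costs a factor $2^{\Theta(1/\varepsilon)}$ in robustness.

The closest models to ours are those in which each piece of advice is correct with a given probability.
\citet{GPSS22} introduced $\varepsilon$-accurate predictions and applied them to problems including caching and online covering.
\citet{EGPS23} studied randomly infused advice and obtained the ratio $O(1/\alpha)$ for task systems on uniform metrics.
\citet{DEGPS26} allowed the incorrect guidance to be adversarial and treated caching, bipartite matching and uniform task systems.
We know of no comparable bound for general metrics.

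When $\alpha=1$, our problem contains the chasing of sets of size $s$, which is equivalent to layered graph traversal~\citep{FFKRRV98}.
Bubeck, Coester and Rabani proved that its randomized ratio is $\Theta(s^2)$~\citep{BCR22,BCR23}, and \citet{ACEPS23b} used this to compete with the best dynamic combination of several predictors.
We rely on both bounds.
Lemma~\ref{lem:selector} adapts the algorithm and the potential function of~\citep{BCR22}, and our quadratic lower bound is a short reduction from~\citep{BCR23}.
The main new step is the treatment of sets that fail to contain the solution, in Section~\ref{sec:trail}.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$.
A \emph{task system} consists of a metric space $(X,d)$ of states, an initial state $x_0$ and a family of allowed tasks.
A \emph{task} is a function $c\colon X\to[0,\infty]$ that is finite on a nonempty finite set.
(Finiteness only serves to make the minima below attained.)
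In round $t\in[T]$, the algorithm sees a task $c_t$ and chooses a state $x_t$, without knowing $T$.
The cost of a solution is
\[
\cost(x)=\sum_{t=1}^T\bigl(d(x_{t-1},x_t)+c_t(x_t)\bigr).
\]
We denote the algorithm's cost by $\ALG$ and the minimum cost by $\OPT$.
Inputs are independent of the algorithm's random bits, ratios carry no additive constant, and $0/0=1$.
The optimal randomized competitive ratio of the system without predictions is denoted by $R$.

Our upper bounds hold in the following general model.

\begin{dfn}[Accurate scenario]\label{dfn:scenario}
A \emph{scenario} is a random sequence $(c_t,\Theta_t,o_t,H_t)_{t\in[T]}$ of tasks $c_t$, nonempty prediction sets $\Theta_t\subseteq X$, reference states $o_t\in X$ and indicators $H_t\in\{0,1\}$.
We put $o_0=x_0$ and call round $t$ a \emph{hit} if $H_t=1$.
The algorithm sees $c_t$ and $\Theta_t$ before choosing $x_t$, but never sees $o_t$ or $H_t$.
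For an integer $s\ge1$ and $\alpha\in(0,1]$, the scenario is \emph{$(s,\alpha)$-accurate} if, for every $t$, we have $|\Theta_t|\le s$ and
\[
\Pr[H_t=1\mid c_1,\dots,c_t,\ \Theta_1,\dots,\Theta_{t-1},\ H_1,\dots,H_{t-1}]\ge\alpha.
\]
Its \emph{error} is $\eta=\sum_tH_t\,d(o_t,\Theta_t)$, and it is \emph{exact} if $\eta=0$.
\end{dfn}

Only hits contribute to the error.
The main case is the exact one, in which $H_t$ indicates whether $o_t\in\Theta_t$.
The DRCR with hierarchical predictions~\citep{Sun24,YK26} has the following round-wise form.

\begin{dfn}[Round-wise DRCR]\label{dfn:drcr}
A \emph{prediction profile} $(s_i,\alpha_i)_{i\in[n]}$ consists of integers $1\le s_1\le\dots\le s_n$ and accuracies $0<\alpha_1\le\dots\le\alpha_n\le1$.
An instance $I$ is a task sequence with a designated optimal solution $o$.
In round $t$, the algorithm receives nonempty sets $\Theta_t^1\subseteq\dots\subseteq\Theta_t^n$ with $|\Theta^i_t|\le s_i$.
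Let $\mathcal D$ be the set of joint distributions of the instance and the predictions such that
\[
\Pr[o_t\in\Theta_t^i\mid I,\ \text{the predictions before round }t]\ge\alpha_i\qquad\text{for all }t\text{ and }i.
\]
The DRCR of an algorithm is the supremum of $\E[\ALG/\OPT]$ over $\mathcal D$.
The \emph{optimal DRCR} of a task system is the infimum over all algorithms, and $\DRCR^*$ is the supremum of the optimal DRCR over all task systems.
\end{dfn}

Conditioned on $I$, level $i$ of the hierarchy is an exact $(s_i,\alpha_i)$-accurate scenario in which $\cost(o)=\OPT$ is a constant.
Hence a bound $\E[\ALG]\le v\,\E[\cost(o)]$ for all such scenarios implies that the DRCR is at most $v$.

Next, we describe how our algorithms serve tasks, using a rule from~\citep{ACEPS23a}.
The map $x\mapsto d(x,\cdot)-d(x_0,\cdot)$ embeds $X$ isometrically into the normed space $Y=\ell_\infty(X)$, so we regard $X$ as a subset of $Y$.
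For $a\in Y$, define the \emph{loss}
\begin{equation}\label{eq:loss}
\ell_t(a)=\min_{x\in X}\bigl\{c_t(x)+2\|x-a\|\bigr\}.
\end{equation}
This function is finite and $2$-Lipschitz, and $\ell_t(o_t)\le c_t(o_t)$.
Our algorithms choose \emph{anchors} $a_0=x_0,a_1,a_2,\ldots\in Y$ and let $x_t$ attain the minimum in $\ell_t(a_t)$.
Since $d(x_{t-1},x_t)\le\|x_{t-1}-a_{t-1}\|+\|a_{t-1}-a_t\|+\|a_t-x_t\|$, we have
\begin{equation}\label{eq:anchor}
\ALG\le\sum_{t=1}^T\bigl(\|a_t-a_{t-1}\|+\ell_t(a_t)\bigr).
\end{equation}

Finally, we state the published result used in our lower bounds.
In \emph{$w$-set chasing}, each task is zero on a set of at most $w$ states and infinite elsewhere.

\begin{thm}[\citep{BCR23}]\label{thm:BCR}
There is a constant $c_0>0$ such that, for every integer $w\ge1$, $w$-set chasing has $R\ge c_0w^2$ on some metric space.
Moreover, when all tasks are allowed, $R=\Omega(\log N)$ on every $N$-point metric space and $R=\Omega(\log^2N)$ on some $N$-point metric spaces.
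\end{thm}

\section{Upper bounds on the DRCR}\label{sec:upper}
Sections~\ref{sec:short}--\ref{sec:mainproof} prove the following theorem.
Section~\ref{sec:high} gives a sharper bound for accuracies close to one.

\begin{thm}\label{thm:main}
For every task system, every $s\ge1$ and every $\alpha\in(0,1]$, there is a randomized online algorithm that satisfies
\[
\E[\ALG]\le O\Bigl(\frac{s^2}{\alpha^2}\Bigr)\,\E[\cost(o)]+O\Bigl(\frac1\alpha\Bigr)\,\E[\eta]
\]
on every $(s,\alpha)$-accurate scenario.
\end{thm}

Throughout the proof, we use the parameters
\begin{equation}\label{eq:param}
k=\lceil4s/\alpha\rceil\ge4,\qquad B=20k^2,\qquad L=8B,\qquad M=4Lk\,4^k.
\end{equation}
We divide the rounds into consecutive \emph{blocks} of $B$ rounds, of which only the last may be incomplete.

\subsection{Shortlisting the predictions}\label{sec:short}
A block contains up to $sB$ predicted states.
We first reduce them to $k$ states that represent every dense cluster, whatever its radius.
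This is a form of list decoding~\citep{CSV17}, and we use the standard greedy construction of density nets~\citep{CDG06}.

\begin{lemma}\label{lem:short}
From the predictions of a complete block, one can compute a set $Q\subseteq X$ with $1\le|Q|\le k$ and the following property.
If $y\in X$ and $\rho\ge0$ satisfy $d(y,\Theta_t)\le\rho$ in at least $\alpha B/4$ rounds of the block, then $d(y,Q)\le5\rho$.
\end{lemma}
\begin{proof}
Form the multiset of predicted states, which has between $B$ and $sB$ entries.
For each entry $z$, let $r(z)$ be the least radius at which the closed ball around $z$ contains at least $\alpha B/4$ entries.
Scan the entries in nondecreasing order of $r$, and add $z$ to $Q$ if its ball shares no entry with the ball of a previously added point.
By disjointness, $1\le|Q|\le4s/\alpha\le k$.

Let $z$ be an entry within distance $\rho$ of $y$.
The assumption gives $r(z)\le2\rho$.
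The ball of $z$ meets the ball of some $q\in Q$ with $r(q)\le r(z)$, possibly $q=z$.
Hence $d(y,q)\le\rho+r(z)+r(q)\le5\rho$.
\end{proof}

\subsection{Selecting among a few candidates}
The anchor will be drawn from a changing set of at most $k$ candidates.
The next lemma provides the procedure that makes this choice, which we call the \emph{selector}.

\begin{lemma}\label{lem:selector}
There is a deterministic procedure that maintains a set $S\subseteq Y$ with $1\le|S|\le k$ and a number $\Phi(p)\ge0$ for every $p\in S$, starting from $S=\{x_0\}$ and $\Phi(x_0)=0$.
It supports the following operations, each of which issues a \emph{charge} $\chi\ge0$.
\begin{enumerate}[label=(\alph*)]
\item $\mathrm{Serve}(\ell)$, for $\ell\colon S\to[0,\infty)$, outputs a distribution on $S$ and satisfies
\[
\chi+\Phi_{\mathrm{new}}(p)\le\Phi_{\mathrm{old}}(p)+4\min\{\ell(p),\,4^k\chi\}\qquad(p\in S).
\]
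\item $\mathrm{Replace}(S')$, for $1\le|S'|\le k$, replaces $S$ by $S'$ and satisfies
\[
\chi+\Phi_{\mathrm{new}}(p')\le\Phi_{\mathrm{old}}(p)+24k^2\|p-p'\|\qquad(p\in S,\ p'\in S').
\]
\end{enumerate}
Anchors can be drawn online from the output distributions so that their expected total movement and loss is at most twice the total charge.
\end{lemma}

The proof is given in Appendix~\ref{app:selector}.
Two features of (a) are important.
First, the loss has a constant coefficient, whereas movement has coefficient $O(k^2)$.
This is why we can afford blocks of length $\Theta(k^2)$.
Second, however large the loss of a candidate is, its effect is bounded by a multiple of the selector's own charge.

\subsection{Moving the candidates}\label{sec:trail}
We now describe how the candidates follow the shortlists.
A candidate must be able to split when several shortlisted states attract it.
To keep the number of candidates at most $k$, others must then disappear.
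They cannot be removed at once, because the shortlist may be wrong.
We therefore record the trail of each candidate and remove unused trails gradually.

A \emph{trail tree} $G$ is a finite rooted tree with positive edge lengths, viewed as a metric space that includes the interior points of its edges.
It comes with a $1$-Lipschitz map $\pi\colon G\to Y$ and a \emph{clock} $\tau$, which is at least the distance from the root to any point.
A \emph{tip} is a point with no proper descendant, and we define
\[
\lag(v)=\tau-(\text{distance from the root to }v)\ge0.
\]
The candidate set is $S=\{\pi(v): v\text{ is a tip}\}$.
Initially, $G$ is a single point mapped to $x_0$, and $\tau=0$.

During block $b$, the tree does not change.
In each round $t$ of the block, the algorithm calls $\mathrm{Serve}(\ell_t)$ and draws its anchor as in Lemma~\ref{lem:selector}.
Let $\chi_b$ be the total charge of these calls, and put
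\[
Z_b=4^k\chi_b,\qquad \chi_0=Z_0=0.
\]
Let $\Phi_b$ and $\Phi_b^+$ be the selector's numbers before and after the calls.
For a tip $v$ and a point $y\in Y$, write $r=\|y-\pi(v)\|$ and define
\begin{align*}
V_b(v,y)&=\Phi_b(\pi(v))+L\bigl(3r-\min\{r,Z_{b-1}\}\bigr)+4L\,\lag(v),\\
V_b^+(v,y)&=\Phi_b^+(\pi(v))+L\bigl(3r-\min\{r,Z_{b-1}\}-\min\{r,Z_b\}\bigr)+4L\,\lag(v).
\end{align*}
The subtracted terms anticipate steps toward $y$ whose lengths are known but which have not yet been taken.
Let $\Psi_b(y)$ and $\Psi_b^+(y)$ be the respective minima over all tips.
Both functions are nonnegative and $3L$-Lipschitz, and $\Psi_1(x_0)=0$.

At the end of a complete block $b$, the algorithm performs the following \emph{update}.
Its step length is $Z=Z_{b-1}$, which was fixed before the block began.
\begin{enumerate}
\item Compute the shortlist $Q_b$ of the block by Lemma~\ref{lem:short}.
For each $q\in Q_b$, choose a tip $v(q)$ that minimizes $V_b^+(\cdot,q)$.
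Let $G_0$ be the union of the paths from the root to the chosen tips.
\item If $Z=0$ or the total length of $G\setminus G_0$ exceeds $MZ$, then the update is \emph{stalled}.
Remove length exactly $MZ$ from $G\setminus G_0$, working inward from the tips so that a rooted subtree remains.
\item If the update is not stalled, remove all of $G\setminus G_0$ and increase $\tau$ by $Z$.
For each $q\in Q_b$, attach a new edge of length $Z$ below $v(q)$.
Along this edge, $\pi$ moves straight toward $q$ at unit speed, and stays at $q$ if it arrives.
\item Call $\mathrm{Replace}$ with the new candidate set, and let $\chi'_b$ be the charge.
\end{enumerate}
Passing to a rooted subtree does not increase the number of tips, and Step~3 leaves exactly $|Q_b|$ tips.
Thus there are always at most $k$ candidates.
Step~3 also keeps all lags nonnegative.

The next lemma says that an update does limited harm at any point, that it does none at a shortlisted point unless it is stalled, and that stalled updates have little total weight.

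\begin{lemma}\label{lem:update}
The updates have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $y\in Y$, $\ \chi_b'+\Psi_{b+1}(y)\le\Psi_b^+(y)+13LMZ_{b-1}$.
\item For every $q\in Q_b$, $\ \chi_b'+\Psi_{b+1}(q)\le\Psi_b^+(q)+LZ_{b-1}\cdot\mathbf 1[\text{update $b$ is stalled}]$.
\item For every $m$, $\ \sum_{b\le m,\ b\text{ stalled}}Z_{b-1}\le\frac kM\sum_{b\le m}Z_{b-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z=Z_{b-1}$ and $f(r)=3r-\min\{r,Z_b\}$.
The slope of $f$ lies between $2$ and $3$.
Let $v$ be an old tip and $v'$ a new tip, and let $r$ and $r'$ be the distances from $y$ to $\pi(v)$ and $\pi(v')$.
Write $\lag'$ for the lag after the update.
By Lemma~\ref{lem:selector}(b) and $24k^2\le L$,
\begin{equation}\label{eq:compare}
\frac{\chi'_b+V_{b+1}(v',y)-V_b^+(v,y)}{L}
\le\|\pi(v)-\pi(v')\|+f(r')-f(r)+\min\{r,Z\}+4\bigl(\lag'(v')-\lag(v)\bigr).
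\end{equation}

For (i), let $v$ attain $\Psi_b^+(y)$.
Let $u$ be the deepest point on the path from the root to $v$ that is not removed, and let $v'$ be any new tip at or below $u$.
Denote the tree distances from $u$ to $v$ and to $v'$ by $g$ and $g'$.
The path from $u$ to $v$ was removed, so $g\le MZ$.
Moreover,
\[
|r'-r|\le\|\pi(v)-\pi(v')\|\le g+g'
\qquad\text{and}\qquad
\lag'(v')-\lag(v)\le g-g'+Z.
\]
The right-hand side of \eqref{eq:compare} is therefore at most
\[
4(g+g')+Z+4(g-g'+Z)=8g+5Z\le13MZ.
\]
The distance $g'$ may be very large, but it is cancelled by the decrease in lag.

For (ii), take $y=q$ and $v=v(q)$.
If the update is stalled, then $v$ is still a tip and has the same lag.
With $v'=v$, the right-hand side of \eqref{eq:compare} is at most $Z$.
Otherwise, let $v'$ be the end of the edge created for $q$, and let $g=\min\{r,Z\}$.
Then $\|\pi(v)-\pi(v')\|=g$, $r'=r-g$ and $\lag'(v')=\lag(v)$.
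The right-hand side is at most $g-2g+g=0$.

For (iii), consider the total length of $G$, which starts at zero and is never negative.
A stalled update decreases it by $MZ$, and any other update increases it by at most $kZ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
We first prove an inequality for every realization of the scenario, and then take expectations.

\begin{proof}
We may assume that $\E[\cost(o)]$ and $\E[\eta]$ are finite.
Let $y_b=o_{(b-1)B}$ be the reference state just before block $b$.
Let $D_b$, $C_b$ and $\eta_b$ be the sums of $d(o_{t-1},o_t)$, $c_t(o_t)$ and $H_t\,d(o_t,\Theta_t)$, respectively, over the rounds of the block.

\medskip\noindent\textbf{Serving a block.}
Consider a candidate $p$ at distance $r$ from $y_b$.
By \eqref{eq:loss}, its total loss in the block is at most $C_b+2B(D_b+r)$.
Summing Lemma~\ref{lem:selector}(a) over the block and using $L=8B$, we obtain
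\[
\chi_b+\Phi_b^+(p)-\Phi_b(p)\le4\min\{C_b+2BD_b+2Br,\ Z_b\}\le4C_b+LD_b+L\min\{r,Z_b\}.
\]
The last term is exactly the additional term subtracted in $V_b^+$.
Hence
\begin{equation}\label{eq:serve}
\chi_b+\Psi_b^+(y_b)\le\Psi_b(y_b)+4C_b+LD_b.
\end{equation}

\medskip\noindent\textbf{Updating the tree.}
Call a complete block \emph{good} if it contains at least $\alpha B/2$ hits, and \emph{bad} otherwise.
In a good block, Markov's inequality shows that at least half of the hits satisfy $d(o_t,\Theta_t)\le4\eta_b/(\alpha B)$.
Lemma~\ref{lem:short} then yields $q\in Q_b$ with
\[
d(y_b,q)\le5D_b+\frac{20\eta_b}{\alpha B}.
\]
We apply Lemma~\ref{lem:update}(ii) at $q$ and transfer it to $y_b$ by the Lipschitz property.
The transfer costs at most $6L\,d(y_b,q)\le30LD_b+960\eta_b/\alpha$.
In a bad block, we apply Lemma~\ref{lem:update}(i) at $y_b$ instead.
In both cases, passing from $y_b$ to $y_{b+1}$ costs at most $3LD_b$.
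Therefore
\begin{equation}\label{eq:update}
\chi'_b+\Psi_{b+1}(y_{b+1})\le\Psi_b^+(y_b)+33LD_b+\frac{960\eta_b}{\alpha}
+LZ_{b-1}\bigl(\mathbf 1[b\text{ stalled}]+13M\cdot\mathbf 1[b\text{ bad}]\bigr).
\end{equation}

Let $W_m$ be the total charge in the first $m$ blocks, including their updates.
By Lemma~\ref{lem:update}(iii) and \eqref{eq:param}, the terms for stalled updates sum to at most $(Lk/M)\,4^kW_m=W_m/4$.
We now add \eqref{eq:serve} and \eqref{eq:update} over the first $m$ blocks, using only \eqref{eq:serve} for an incomplete block.
The potentials start at zero and are nonnegative, so
\begin{equation}\label{eq:pathwise}
\frac34W_m\le34L\,\cost(o)+\frac{960\eta}{\alpha}+13LM4^k\sum_{b\le m}\chi_{b-1}\mathbf 1[b\text{ bad}].
\end{equation}

\medskip\noindent\textbf{Taking expectations.}
The sum in \eqref{eq:pathwise} is at most $W_{m-1}$, so $\E[W_m]$ is finite by induction on $m$.
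Condition on the tasks, predictions and hit indicators before a complete block $b$.
These determine $\chi_{b-1}$, since the algorithm's random bits affect only the anchors.
By Definition~\ref{dfn:scenario}, the number of hits in block $b$ stochastically dominates a binomial variable with parameters $B$ and $\alpha$.
By the Chernoff bound and $\alpha\ge4/k$, the block is bad with conditional probability at most
\[
e^{-\alpha B/8}\le e^{-10k}.
\]
The expectation of the last term of \eqref{eq:pathwise} is thus at most $\E[W_m]$ times
\[
13LM4^ke^{-10k}=52\cdot160^2\,k^5\,(16e^{-10})^k\le\frac14.
\]
The inequality holds because the middle expression is below $10^{-3}$ at $k=4$ and decreases for $k\ge4$.
It follows that $\E[W_m]\le68L\,\E[\cost(o)]+1920\,\E[\eta]/\alpha$.
Taking $m$ to be the number of blocks, we conclude from \eqref{eq:anchor} and Lemma~\ref{lem:selector} that
\[
\E[\ALG]\le2\,\E[W_m]\le136L\,\E[\cost(o)]+\frac{3840}{\alpha}\,\E[\eta].
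\]
Since $L=160k^2$ and $k\le5s/\alpha$, the theorem follows.
\end{proof}

The accuracy assumption entered only through the conditional probability of a bad block.
The conclusion therefore also holds for predictors whose mistakes come in short bursts, as long as that probability is at most $e^{-10k}$.

\subsection{Highly accurate predictions}\label{sec:high}
For a single predicted state with accuracy close to one, a much simpler algorithm has a ratio close to one.
As in the harmonic rule of \citet{RS94}, it moves with probability inversely proportional to the distance.

\begin{thm}\label{thm:high}
Let $0<\delta\le1/48$.
For every task system, there is a randomized online algorithm with $\E[\ALG]\le(1+14\sqrt\delta)\,\E[\cost(o)]$ on every exact $(1,1-\delta)$-accurate scenario.
\end{thm}
\begin{proof}
Assume that $\E[\cost(o)]$ is finite, and let $\varepsilon=\sqrt{12\delta}\le1/2$.
In round $t$, write $\Theta_t=\{q_t\}$, $g_t=\ell_t(a_{t-1})$ and $r_t=d(a_{t-1},q_t)$.
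The algorithm sets $a_t=q_t$ with probability $p_t=\min\{1,g_t/(\varepsilon r_t)\}$, where $p_t=1$ if $r_t=0$.
Otherwise it sets $a_t=a_{t-1}$.
Define
\[
F_t=d(a_{t-1},a_t)+\ell_t(a_t),\qquad
\Delta_t=F_t+(1+\varepsilon)\bigl(d(a_t,o_t)-d(a_{t-1},o_t)\bigr).
\]
Since $\ell_t$ is $2$-Lipschitz, we have $g_t\le2F_t$.

Fix the scenario and the earlier random choices.
In a hit, $q_t=o_t$, and the expectation of $\Delta_t$ is at most
\[
p_t\bigl(c_t(o_t)-\varepsilon r_t\bigr)+(1-p_t)g_t\le c_t(o_t),
\]
because either $p_t=1$ or $p_t\varepsilon r_t=g_t$.
In any round, $\Delta_t\le g_t+5\,d(a_{t-1},a_t)$ and the expected movement is at most $g_t/\varepsilon$.
So the expectation of $\Delta_t$ is always at most $6g_t/\varepsilon$.
The bound on the movement and $g_t\le c_t(o_t)+2d(a_{t-1},o_t)$ also show, by induction on $t$, that all expectations below are finite.

The value $g_t$ depends only on $c_1,\dots,c_t$, the earlier predictions and the algorithm's random bits.
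Hence $\E[g_t(1-H_t)]\le\delta\,\E[g_t]\le2\delta\,\E[F_t]$, and
\[
\E[\Delta_t]\le\E[c_t(o_t)]+\frac{12\delta}{\varepsilon}\E[F_t]=\E[c_t(o_t)]+\varepsilon\,\E[F_t].
\]
The triangle inequality gives $\sum_tF_t\le\sum_t\Delta_t+(1+\varepsilon)\sum_td(o_{t-1},o_t)$.
Therefore $(1-\varepsilon)\sum_t\E[F_t]\le(1+\varepsilon)\E[\cost(o)]$.
The claim follows from \eqref{eq:anchor} and $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon\le1+14\sqrt\delta$.
\end{proof}

\section{Application: Required and critical accuracies}\label{sec:app}
In this section, we show that the upper bounds are tight and use them to answer the questions of \citet{YK26} in the round-wise model.

\subsection{The optimal DRCR}
The lower bound for small accuracies rests on the observation that, in set chasing, an algorithm can produce somewhat accurate predictions by itself.

\begin{lemma}\label{lem:self}
Suppose that an integer $w\ge1$ satisfies $w\le s_i/\alpha_i$ for all $i\in[n]$.
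Then, on any metric space, the optimal DRCR of $w$-set chasing is at least its prediction-free ratio $R$.
\end{lemma}
\begin{proof}
Write the requested set of each round as a list of exactly $w$ states, with repetitions if necessary.
Permute the list uniformly at random, independently in each round, and let $\Theta^i_t$ consist of its first $\min\{s_i,w\}$ entries.
These sets are nested.
Every optimal solution lies in the requested set, so $\Theta_t^i$ contains its state with conditional probability at least $\min\{1,s_i/w\}\ge\alpha_i$.
For each fixed instance, this distribution therefore belongs to $\mathcal D$.
It can be sampled online without predictions.
Hence an algorithm with DRCR $v$ yields a prediction-free algorithm with competitive ratio at most $v$.
\end{proof}

\begin{thm}\label{thm:hier}
For every prediction profile $(s_i,\alpha_i)_{i\in[n]}$, we have $\DRCR^*=\Theta\bigl(\min_{i\in[n]}s_i^2/\alpha_i^2\bigr)$.
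\end{thm}
\begin{proof}
Let $w^*=\min_is_i/\alpha_i\ge1$.
For the upper bound, apply Theorem~\ref{thm:main} to a level that attains the minimum.
For the lower bound, Lemma~\ref{lem:self} and Theorem~\ref{thm:BCR} with $w=\lfloor w^*\rfloor$ give $\DRCR^*\ge c_0(w^*)^2/4$.
\end{proof}

This gives a rule for constructing predictions when the worst case over task systems is the criterion: maximize the accuracy per predicted state.
The other levels of a hierarchy improve $\DRCR^*$ by at most a constant factor.
For a single predicted state, we can also determine how fast the ratio approaches one.

\begin{thm}\label{thm:single}
For the profile $(1,\alpha)$, we have $\DRCR^*=1+\Theta(\sqrt{1-\alpha}/\alpha^2)$, uniformly over $\alpha\in(0,1]$.
\end{thm}
\begin{proof}
Let $\delta=1-\alpha$.
If $\delta=0$, then following the predictions is optimal.
The upper bound follows from Theorem~\ref{thm:high} for $0<\delta\le1/48$ and from Theorem~\ref{thm:main} for $\delta>1/48$.
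When $\alpha$ is below a sufficiently small constant, the lower bound follows from Theorem~\ref{thm:hier}.
It therefore suffices to show that $\DRCR^*\ge1+\sqrt\delta/3$, which we do by the usual rent-or-buy argument.

Take two states $0$ and $1$ at distance one, with $x_0=0$, and let $\xi=\sqrt\delta/2\le1/2$.
The first task costs $\xi$ at state $0$ and nothing at state $1$.
Let $p$ be the probability that the algorithm moves in this round when the prediction is $1$.
In one instance, the input ends here and the prediction is $1$ with probability $\delta$.
Then $\OPT=\xi$, and the expected ratio is at least $1+\delta p(1-\xi)/\xi\ge1+p\sqrt\delta$.
In another instance, a second task forces state $1$ at no service cost, and both predictions are $1$.
Then $\OPT=1$, and the expected ratio is at least $1+(1-p)\sqrt\delta/2$.
One of these two bounds is at least $1+\sqrt\delta/3$.
\end{proof}

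Thus a large target ratio $v$ requires accuracy $\Theta(1/\sqrt v)$, and a target ratio $1+\varepsilon$ close to one tolerates a failure probability of $\Theta(\varepsilon^2)$ per round.

\subsection{The critical accuracy}
Fix a task system with $1<R<\infty$.
In analogy with~\citep{YK26}, its \emph{critical accuracy} $\alpha^*$ is the infimum of the values $\alpha$ for which the optimal DRCR with profile $(1,\alpha)$ is strictly smaller than $R$.

\begin{thm}\label{thm:critical}
Every task system with $1<R<\infty$ satisfies $\alpha^*=O(1/\sqrt R)$.
There are task systems with arbitrarily large $R$ for which $\alpha^*=\Omega(1/\sqrt R)$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, the optimal DRCR is at most $C/\alpha^2$ for an absolute constant $C$.
Hence $\alpha^*\le\min\{1,\sqrt{C/R}\}$.
For the second claim, consider $w$-set chasing on the space from Theorem~\ref{thm:BCR}.
Its ratio $R\ge c_0w^2$ is finite, by Theorem~\ref{thm:main} with the requested sets as predictions.
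Lemma~\ref{lem:self} gives $\alpha^*\ge1/w\ge\sqrt{c_0/R}$.
\end{proof}

By Theorem~\ref{thm:BCR}, when all tasks are allowed, the critical accuracy is $O(1/\sqrt{\log N})$ on \emph{every} $N$-point metric space and $O(1/\log N)$ on the hardest ones.

\subsection{Unknown accuracy}
An accuracy guarantee may be unavailable, or it may be false.
Both cases can be handled by the standard doubling method for combining online algorithms~\citep{ABM93}.

\begin{thm}\label{thm:unknown}
Fix $s$ and a prediction-free algorithm $A_0$.
There is an online algorithm, independent of $\alpha$, whose expected cost is within a constant factor of that of $A_0$ on every input, and is $O\bigl((s/\alpha)^2\log^2(2/\alpha)\bigr)\,\E[\cost(o)]$ on every exact $(s,\alpha)$-accurate scenario.
\end{thm}
\begin{proof}
For $j\ge1$, let $A_j$ be the algorithm of Theorem~\ref{thm:main} for accuracy $2^{1-j}$.
Let $U_j(t)$ be the cost of $A_j$ in the first $t$ rounds of the observed input, averaged over its random bits.
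The minimum of $(j+1)^2U_j(t)$ over $j\ge0$ is attained, because all but finitely many $A_j$ are still in their first block and behave identically.
Let $\Lambda_t$ be this minimum rounded up to an integer power of two, with $\Lambda_t=0$ if the minimum is zero.

In round $t$, follow an algorithm $A_j$ with $(j+1)^2U_j(t)\le\Lambda_t$, and change $j$ only when this inequality fails.
For each value $\Lambda$ of the nondecreasing sequence $(\Lambda_t)$, each $A_j$ is followed during at most one interval of rounds.
The expected cost of that interval, including travel from and back to $x_0$, is at most $2\Lambda/(j+1)^2$.
The total is therefore $O(\Lambda_T)$, which is $O((j+1)^2U_j(T))$ for every $j$.
The two claims follow by taking $j=0$ and $j=1+\lceil\log_2(1/\alpha)\rceil$.
\end{proof}

\section{Conclusion}
We have determined, up to constant factors, how the optimal DRCR over all metrical task systems depends on round-wise prediction accuracy.
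Any fixed positive accuracy yields a ratio independent of the size of the system.
This is impossible under a single accuracy guarantee below one for the whole input.

Our bounds are tight over all task systems, but a particular metric space may admit a better dependence on $\alpha$, and it would be useful to determine that dependence for spaces such as the line.
We also do not know whether the logarithmic factors in Theorem~\ref{thm:unknown} are necessary.
Finally, our predictions describe complete states.
In problems such as $k$-server, it is natural to ask what can be achieved when only the individual parts of a state are predicted with a given accuracy.

\appendix
\section{Deferred proofs}
\subsection{Proof of Lemma~\ref{lem:selector}}\label{app:selector}
The evolving tree, the shifted entropic dynamics, the revised edge lengths and the form of the potential below come from~\citep{BCR22}.
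We give a complete proof because we keep losses separate from edge lengths and need the cap in part~(a).

\begin{proof}
Let $K=2k$.
The selector keeps a rooted tree, unrelated to the trail tree, with nonnegative edge lengths and at most $K$ leaves.
Every internal vertex has exactly two children, and every leaf is labeled by a point of $Y$.
Between operations, there is exactly one leaf for each point of $S$.
We maintain the invariant that the tree distance between two distinct leaves is positive and is at least the distance between their labels.
The selector also keeps a probability distribution $\mu$ on the leaves.
Initially the tree is a single vertex.

For a vertex $v$, let $h_v\le K-1$ be the number of edges between $v$ and the root, and let $\mu_v$ be the mass at or below $v$.
If $v$ is not the root, let $\bar v$ be its parent and $\omega_v$ the length of the edge $\bar vv$.
Put
\[
\nu_v=\mu_v+2^{-h_v}\in[2^{1-K},2],\qquad
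\tilde\omega_v=\frac{2K}{2K-h_v}\,\omega_v\in[\omega_v,2\omega_v].
\]
The value $\nu$ of an internal vertex is the sum of the values of its children, and $\nu_{\mathrm{root}}=2$.
For a leaf $p$, let $P(p)$ be the set of non-root vertices on the path from the root to $p$.
Define
\begin{equation}\label{eq:Phi}
\Phi(p)=2K\sum_{v\ne\mathrm{root}}\omega_v\mu_v+4K\sum_{v\in P(p)}\tilde\omega_v\ln\frac2{\nu_v}\ \ge0.
\end{equation}

\medskip\noindent\textbf{The dynamics.}
Suppose that every leaf $q$ is given a voltage $\lambda_q\ge0$.
View the tree as an electrical network in which the edge $\bar vv$ has resistance $\tilde\omega_v/\nu_v$.
By the invariant, contracting the edges of length zero does not identify any two leaves.
Hence the voltages $\lambda_v$ of the internal vertices and all currents are uniquely determined, and they depend smoothly on $\mu$ and the leaf voltages.
We move mass along the current.
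This preserves the total mass and gives
\begin{equation}\label{eq:ohm}
\tilde\omega_v\dot\mu_v=\nu_v(\lambda_{\bar v}-\lambda_v)\qquad(v\ne\mathrm{root}).
\end{equation}
By the maximum principle, all voltages are nonnegative, and a leaf of voltage zero does not lose mass.

Let $J$ be the cumulative downward movement, so that $\dot J=\sum_{v\ne\mathrm{root}}\omega_v\max\{\dot\mu_v,0\}$.
We claim that every leaf $p$ satisfies
\begin{equation}\label{eq:key}
\dot J+K\sum_{q\text{ leaf}}\nu_q\lambda_q+\dot\Phi(p)\le4K\lambda_p.
\end{equation}
For a single vertex, this reads $2K\lambda_p\le4K\lambda_p$.
Otherwise, by \eqref{eq:ohm}, the derivative of the second term in \eqref{eq:Phi} telescopes to $4K(\lambda_p-\lambda_{\mathrm{root}})$.
The derivative of the first term is
\[
\sum_{v\ne\mathrm{root}}(2K-h_v)\nu_v(\lambda_{\bar v}-\lambda_v)
=4K\lambda_{\mathrm{root}}-\sum_{v\text{ internal}}\nu_v\lambda_v-\sum_{q\text{ leaf}}(2K-h_q)\nu_q\lambda_q,
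\]
where the root counts as internal and we collected the coefficient of each voltage.
Also,
\[
\dot J\le\sum_{v\ne\mathrm{root}}\nu_v\lambda_{\bar v}=\sum_{v\text{ internal}}\nu_v\lambda_v.
\]
Adding these three expressions and using $2K-h_q\ge K$ proves \eqref{eq:key}.

\medskip\noindent\textbf{The operation $\mathrm{Serve}(\ell)$.}
Run the dynamics for one unit of time with
\[
\lambda_q=\frac{\ell(q)\,\mu_q}{K\nu_q}.
\]
The vector field is smooth near the probability simplex, and a leaf of mass zero has voltage zero.
So the solution exists, is unique and stays in the simplex.

Let $\sigma$ be the time average of $\langle\mu,\ell\rangle=\sum_q\mu_q\ell(q)$.
Output a distribution on the trajectory that minimizes $\langle\mu,\ell\rangle$, so that its expected loss is at most $\sigma$.
The charge $\chi$ is $\sigma$ plus the increase in $J$.
At all times,
\[
K\sum_{q\text{ leaf}}\nu_q\lambda_q=\langle\mu,\ell\rangle
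\qquad\text{and}\qquad
K\lambda_p\le\min\{\ell(p),\,4^k\langle\mu,\ell\rangle\},
\]
since $\nu_p\ge\max\{\mu_p,4^{-k}\}$.
Integrating \eqref{eq:key} and using $\sigma\le\chi$ proves (a).

\medskip\noindent\textbf{The operation $\mathrm{Replace}(S')$.}
For each $p'\in S'$, choose $p\in S$ that minimizes $\Phi_{\mathrm{old}}(p)+24k^2\|p-p'\|$.
If $p=p'$, then the leaf of $p$ will represent $p'$.
Otherwise, give that leaf two children.
The first has an edge of length zero, receives all the mass and takes over the role of $p$.
The second has an edge of length $\|p-p'\|>0$, has mass zero and represents $p'$.

Such an insertion preserves the invariant and the value of $\Phi$ at every existing leaf.
There are never more than $|S|+|S'|\le K$ leaves.
The new leaf satisfies
\[
\Phi(p')\le\Phi_{\mathrm{old}}(p)+4K\cdot2\|p-p'\|\cdot K\ln2\le\Phi_{\mathrm{old}}(p)+24k^2\|p-p'\|.
\]
By the choice of $p$, after all insertions the representative of each $p'\in S'$ satisfies $\Phi(p')\le\Phi_{\mathrm{old}}(p)+24k^2\|p-p'\|$ for every $p\in S$.

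We then delete, one at a time, the leaves that do not represent points of $S'$.
To delete $q$, run the dynamics with voltage one at $q$ and zero at the other leaves until $\mu_q=0$.
This takes finite time, because the resistances are bounded and so the current out of $q$ is bounded away from zero.
By \eqref{eq:key}, $J+\Phi(p')$ does not increase for any other leaf $p'$.

Now remove $q$ and suppress its parent, merging the two remaining edges at the parent and adding their lengths.
If the parent is the root, discard it together with its remaining edge.
Distances between the remaining leaves are unchanged.
The two merged edges carry the same mass, so the first sum in \eqref{eq:Phi} does not increase.
For every remaining piece of an edge, $\mu$ is unchanged and $h$ does not increase.
Thus its revised length does not increase and its value $\nu$ does not decrease, so the second sum in \eqref{eq:Phi} does not increase either.
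Letting the charge $\chi$ be the total increase in $J$ during the deletions proves (b).

\medskip\noindent\textbf{Drawing the anchors.}
The quantity $\sum_{v\ne\mathrm{root}}\omega_v\mu_v$ starts at zero, is nonnegative, and is not increased by changes to the tree.
Hence the total upward movement of mass is at most the total downward movement $J$, and the total movement in the tree is at most $2J$.

Changes to the tree do not alter the distribution on labels, and tree distances dominate distances between labels.
The optimal transport distances in $Y$ between consecutive output distributions, starting from the point mass at $x_0$, therefore sum to at most $2J$.
Draw each anchor from the previous one according to an optimal transport plan.
The expected movement is then at most $2J$, and the expected loss is at most the sum of the values $\sigma$.
Their sum is at most twice the total charge.
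\end{proof}

\end{document}
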